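# THE WORST-CASE STRENGTH OF CUTS IN THE BRANCHING VARIABLES OF A SET PARTITIONING MASTER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Vanderbeck and Wolsey branch on variables that count the chosen columns containing a given set of rows, and suggest adding cutting planes in the same variables. We determine asymptotically how much such cuts achieve in the worst case. Consider a set partitioning master with unit costs, whose columns have at most $r$ rows and are closed under taking subsets. Add every valid inequality in the variables indexed by nonempty sets of at most $k$ rows. For $k=r^{o(1)}$, the worst-case integrality ratio falls from $(1+o(1))\ln r$ to $(1+o(1))(\ln r)/\gamma_k$. Here $\gamma_k$ is the value of an extremal problem for polynomials, with $\gamma_2=2$ and $\gamma_k=2\ln k+O(1)$. The lower bound is attained by graph colouring, where the entire multicut polytope therefore halves the asymptotic worst-case ratio and does no more. For cuts that ignore the column set, or for general monotone costs, the worst-case ratio on $m$ rows is $\ln(m/k)$ up to lower order terms.

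Keywords: Integer Programming, Column Generation, Cutting Planes, Integrality Gap

## 1 Introduction

An exact column generation algorithm must eliminate fractional master solutions while keeping the subproblem manageable. Ryan and Foster [13] do this for set partitioning by branching on pairs of rows. Vanderbeck and Wolsey [14] extend the rule to general integer columns, and prefer branching vectors of small support because these change the subproblem least. In their last section they interpret the rule as branching on auxiliary variables. They propose adding cuts in these variables, with the inequalities of the multicut polytope as an example. We ask how far this proposal can improve the bound.

Let $M=\{1,\dots,m\}$, and let $Q$ be a family of nonempty subsets of $M$, called columns. The Master is

$$
(P)\qquad z=\min\Big\{\sum_{q\in Q}c_q\lambda_q:\ \sum_{q\ni i}\lambda_q=1\ \ (i\in M),\quad \lambda\in Z_+^Q\Big\}.
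$$

We call its solutions *feasible partitions*, and write $z_{LP}$ for the value of its linear relaxation. Throughout, $Q$ is *hereditary*: it contains all singletons and all nonempty subsets of its members. Except in Section 5, all costs equal 1. Bin packing has this form, as does graph colouring, where the columns are the stable sets (Mehrotra and Trick [11]). If no column has more than $r$ rows, then $z\le(1+\ln r)z_{LP}$ by a theorem of Lovász [10].

The auxiliary variables of [14] are $y_T=\sum_{q\supseteq T}\lambda_q$. A *cut of order $k$* is an inequality

$$\sum_{1\le |T|\le k}a_Ty_T\ge\beta$$

satisfied by all feasible partitions. There is no restriction on its coefficients, on the total number of rows involved, or on how it is derived. Only $y_\emptyset$ is left out, since with unit costs it is the objective itself. Let $z^k$ be the linear programming value after adding all cuts of order $k$, so that $z^1=z_{LP}$.

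A cut is *universal* if it holds for all partitions of $M$, feasible or not. Let $\bar z^k\le z^k$ be the bound obtained from the universal cuts of order $k$. For $k=2$ these are the valid inequalities of the multicut polytope, written in the variables $1-y_{uv}$.

Let $R(r,k)$ be the supremum of $z/z^k$ over hereditary unit cost instances whose columns have at most $r$ rows. Our main result is that, for all sufficiently large $r$ and all $1\le k\le r$,

$$
\frac{\ln r-2\ln\ln r-7}{\gamma_k}\ \le\ R(r,k)\ \le\ \frac{\ln r+\ln\ln r}{\gamma_k}+C. \tag{1}
$$

Here $C$ is an absolute constant, and the numbers $\gamma_k$, defined in Section 2, satisfy

$$\gamma_1=1,\qquad \gamma_2=2,\qquad \gamma_k=2\ln k+O(1).$$

Thus branching on pairs solves $(P)$, whereas all cuts on pairs together only halve the worst-case ratio. A bounded ratio requires order $r^{\Omega(1)}$, and we identify the exponents at which each integer ratio $\ell$ is reached:

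$$
R(r,k)\to\ell\quad\text{if } r\to\infty,\ \ k=r^{1/(2\ell)+o(1)}\ \text{ and }\ k/r^{1/(2\ell)}\to\infty. \tag{2}
$$

We know of no earlier worst-case analysis of $z^k$. Cuts of order $k$ include the subset-row inequalities of Jepsen et al. [8] on at most $k$ rows. Angulo and Dey [3] use products of subproblem variables for a different purpose, to enforce consistency between coupled blocks. The closest lower bounds are those of Alekhnovich et al. [1] and Chlamtáč et al. [6], who show that lift-and-project operators applied to set covering constraints leave a logarithmic gap. Those results concern specified rules for deriving cuts, whereas $z^k$ allows every valid inequality in a given space.

The closest method is the approximate inclusion-exclusion of Linial and Nisan [9], which applied directly gives $R(r,k)=O(1+r/k^2)$. Related polynomial problems arise in estimating the support size of a distribution (Wu and Yang [15]).

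Section 2 gives a dual description of $z^k$ and estimates $\gamma_k$. Section 3 proves the upper bounds and extends them to general right hand sides. Section 4 constructs the graphs that give the lower bound. Section 5 shows that the gain can disappear if the cuts are universal or the costs are unequal. We end with some open questions.

## 2 Polynomial Prices and the Constants $\gamma_k$

A *price function of order $k$* is a function $g(q)=\sum_{T\subseteq q,\,1\le|T|\le k}a_T$. Equivalently, it is a polynomial of degree at most $k$ in the incidence vector of $q$, with no constant term. It gives the coefficient of $\lambda_q$ in the corresponding cut.

**Observation 1.** $z^k$ is the largest $\beta$ for which there is a price function $g$ of order $k$ with $g\le1$ on $Q$ and $\sum_{q\in X}g(q)\ge\beta$ for every feasible partition $X$.

Indeed, $\lambda\ge0$ is feasible for the relaxation exactly when $(y_T)_{1\le|T|\le k}$ is a convex combination of the corresponding vectors of feasible partitions. The observation states the dual of this linear program.

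**Observation 2.** For graph colouring, $\bar z^k=z^k$ for all $k$.

This is clear for $k=1$. For $k\ge2$, every solution has $y_{uv}=0$ on the edges. If its vector $y$ is a convex combination of partitions, each of them is therefore a proper colouring.

We now define $\gamma_k$. A *profile* is a nonincreasing function $\sigma:(0,\infty)\to[0,1]$ such that

$$\int_0^\infty\sigma=1,\qquad \int_0^t\sigma\le1-e^{-t}\quad(t>0).$$

A profile represents the suitably scaled sizes of the parts of a partition, in decreasing order. The inequality says that the parts cover the rows no faster than independent random columns would.

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=0$ and $p\le1$ on $[0,1]$. Put

$$V(p)=\inf_{\sigma\text{ a profile}}\int_0^\infty p(\sigma(t))\,dt,\qquad \gamma_k=\sup_{p\in\mathcal P_k}V(p).$$

The sequence $\gamma_k$ is nondecreasing. Write $H_n=1+\frac12+\dots+\frac1n$.

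**Proposition 1** *We have $\gamma_1=1$, $\gamma_2=2$, and*
$$\ln\big(1+(k+1)^2/10\big)\le\gamma_k\le2H_{\lceil k/2\rceil}.$$

**Proof.** The profile $e^{-t}$ gives the first inequality in

$$V(p)\le\int_0^1\frac{p(s)}s\,ds\le2H_{\lceil k/2\rceil}\qquad(p\in\mathcal P_k).\tag{3}$$

For the second, let $n=\lceil k/2\rceil$, and let $L$ be the Legendre polynomial of degree $n$ on $[0,1]$ with $L(0)=1$. Gauss quadrature at its zeros $s_i$ has positive weights $\omega_i$ and is exact up to degree $2n-1$. Hence

$$\int_0^1\frac{p(s)}s\,ds\le\sum_i\frac{\omega_i}{s_i}=\int_0^1\frac{1-L(s)}s\,ds.$$

The integral $\int_0^1s^{a-1}L(s)\,ds$ is a rational function of $a$, with denominator $a(a+1)\cdots(a+n)$ and numerator of degree at most $n$. It vanishes at $a=1,\dots,n$ and has residue 1 at $a=0$. So it equals $\frac1a\prod_{j=1}^n\frac{j-a}{j+a}$. Subtracting it from $1/a$ and letting $a\downarrow0$ gives $2H_n$, which proves (3).

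Next let $f$ be smooth and concave on $[0,1]$, with $f(0)=0$. For every profile and every $a\in(0,1]$,

$$\int_0^\infty(\sigma-a)_+=\max_{t\ge0}\int_0^t(\sigma-a)\le\int_0^\infty(e^{-t}-a)_+\,dt.$$

As $f(s)=f'(0)s+\int_0^1f''(a)(s-a)_+\,da$ and $f''\le0$, it follows that

$$\int_0^\infty f(\sigma(t))\,dt\ge\int_0^1\frac{f(s)}s\,ds.\tag{4}$$

Taking $f(s)=4s(1-s)\in\mathcal P_2$ and using (3) gives $\gamma_2=2$. Also $V(as)=a$, so $\gamma_1=1$.

For general $k$ we use the Fejér kernel. Put $\nu=k+1$, and for $s=\sin^2\varphi$ with $0\le\varphi\le\pi/2$, define

$$p^*(s)=1-\frac{\sin^2\nu\varphi}{\nu^2\sin^2\varphi}=\frac2{\nu^2}\sum_{j,l=1}^\nu\sin^2\big((j-l)\varphi\big).$$

Since $\sin^2j\varphi$ is a polynomial of degree $|j|$ in $s$, we have $p^*\in\mathcal P_k$. If $\nu^2s\ge2$, the first expression gives $p^*(s)\ge1-1/(\nu^2s)$. If $\nu^2s\le2$, then $\varphi\le\pi/(2\nu)$, and the second gives

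$$p^*(s)\ge\frac8{\pi^2}\,\varphi^2\,\frac{\nu^2-1}6\ge\frac{\nu^2s}{\pi^2}.$$

In both cases

$$p^*(s)\ge\frac{\nu^2s}{\nu^2s+10}.\tag{5}$$

Applying (4) to the concave right hand side gives $V(p^*)\ge\ln(1+\nu^2/10)$. ∎

The members of $\mathcal P_k$ have no common lower bound, so we need to control their derivatives. Norms of polynomials are maximum norms on $[0,1]$.

**Observation 3.** Let $p\in\mathcal P_k$ and $I=\int_0^1(1-p)$. Then

$$\int_0^1\frac{p(s)}s\,ds\le4k-I,\qquad\|p'\|\le4k^4I,\qquad\|p''\|\le8k^6I.$$

For the first inequality, write $p/s=(1-s)p/s+p$ and apply (3) to $(1-s)p\in\mathcal P_{k+1}$. This bounds the integral by $k+3-I$.

For the others we use Markov's inequality $\|f'\|\le2k^2\|f\|$, valid for polynomials of degree at most $k$. Let $W=\max_{[0,1]}(1-p)$. Taking $f=1-p-W/2$ gives $\|p'\|\le k^2W$. Thus $1-p\ge W/2$ on an interval of length $1/(2k^2)$, and $W\le4k^2I$. Taking $f=p'$ gives the last bound.

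## 3 Upper Bounds on the Gap

The idea is to find a set of rows that is slow to cover. Every feasible partition must break this set into many small pieces, and a polynomial in the sizes of the pieces detects this.

**Proposition 2** *Suppose all columns have at most $r$ rows. For $0<\eta\le1/4$,*

$$z\le\frac{1+\ln(1+16k^5\gamma_kr/\eta)}{\gamma_k-2\eta}\;z^k.$$

**Proof.** Choose $p\in\mathcal P_k$ with $V(p)>\gamma_k-\eta>0$. By (3) and Observation 3, $I\le4k$ and so $p'(0)\le16k^5$. Put

$$\rho=\frac{z^k}{\gamma_k-2\eta},\qquad a=\frac{\eta\rho}{16k^5}.$$

Let $u_j$ be the least number of rows left uncovered by at most $j$ columns. Choose an integer $j\ge0$ minimizing $(u_j+a)e^{j/\rho}$. Let $U$ be a corresponding set of $u_j$ uncovered rows, and put $A=u_j+a$. By the choice of $j$, any $i$ columns cover at most

$$u_j-u_{j+i}\le A(1-e^{-i/\rho})\tag{6}$$

rows of $U$.

We claim that $u_j<\rho$. Suppose not. Then $\delta=a/A$ satisfies $\delta p'(0)\le\eta$. Define $s(q)=\rho|q\cap U|/A$. By (6) with $i=1$, we have $s(q)\le1$ on $Q$. So $g(q)=p(s(q))$ is a price function of order $k$ with $g\le1$ on $Q$.

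Take any feasible partition. Let $q^1,\dots,q^n$ be its parts that meet $U$, in nonincreasing order of $s(q^i)$. Set $\sigma(t)=s(q^i)$ for $(i-1)/\rho<t\le i/\rho$, and $t_0=n/\rho$. By (6), $\int_0^t\sigma\le1-e^{-t}$ at the breakpoints. By concavity of the right hand side, this holds on all of $[0,t_0]$. Also $\int_0^{t_0}\sigma=1-\delta$, and so $\delta\ge e^{-t_0}$.

For $0<\varepsilon\le\min\{\delta,s(q^n)\}$, extend $\sigma$ by

$$\sigma(t)=\varepsilon e^{-\varepsilon(t-t_0)/\delta}\qquad(t>t_0).$$

The mass beyond any $t\ge t_0$ is $\delta e^{-\varepsilon(t-t_0)/\delta}\ge e^{-t}$, so $\sigma$ is a profile. The tail contributes $(\delta/\varepsilon)\int_0^\varepsilon p(s)s^{-1}ds$ to $\int p(\sigma)$, and this tends to $\delta p'(0)$ as $\varepsilon\to0$. Therefore

$$\sum_ig(q^i)\ge\rho\big(V(p)-\delta p'(0)\big)>\rho(\gamma_k-2\eta)=z^k.$$

This holds for every feasible partition, contradicting Observation 1. The claim follows.

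Covering $U$ by singletons and using heredity gives $z\le j+\rho$. Comparison with the index 0 gives $ae^{j/\rho}\le m+a$. Finally $m\le rz_{LP}\le rz^k$, so $m/a\le16k^5\gamma_kr/\eta$. Hence $z\le\rho\big(1+\ln(1+16k^5\gamma_kr/\eta)\big)$. ∎

For $r\ge3$, take $\eta=1/(4\ln r)$. The numerator in Proposition 2 is then $\ln r+\ln\ln r+O(\ln(k+1))$, and $1/(\gamma_k-2\eta)\le(1+1/\ln r)/\gamma_k$. Since $\ln(k+1)=O(\gamma_k)$, the upper bound in (1) follows.

When $k=2$ we can use $p(s)=4s(1-s)$. Given the partitioning equations, the only cuts needed in the proof then have the simple form $\sum_{\{u,v\}\subseteq U}y_{uv}\le\beta$.

When $k$ is a power of $r$, the additive constant in (1) matters, and we use a different argument.

**Proposition 3** *Suppose all columns have at most $r$ rows. Let $\ell\ge1$ be an integer and $\varepsilon>0$. If $\big(\varepsilon(k+1)^2/10\big)^\ell>r$, then $z\le(1+\varepsilon)\ell z^k$.*

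**Proof.** Suppose no column contains more than $r'$ rows of a set $U$, and put $r''=10r'/(\varepsilon(k+1)^2)$. By (5), the price function $g(q)=p^*(|q\cap U|/r')$ satisfies

$$1\ge g(q)\ge\frac{|q\cap U|}{|q\cap U|+\varepsilon r''}\ge\frac{\min\{1,|q\cap U|/r''\}}{1+\varepsilon}\qquad(q\in Q).$$

By Observation 1, some feasible partition $X$ has

$$\sum_{q\in X}\min\{1,|q\cap U|/r''\}\le(1+\varepsilon)z^k.$$

Select its parts with $|q\cap U|\ge r''$. Then, as long as possible, select a column covering more than $r''$ uncovered rows of $U$. The number of selected columns is at most the displayed sum, and afterwards no column contains more than $r''$ uncovered rows of $U$.

Start with $U=M$ and $r'=r$, and apply this step $\ell$ times, each time to the rows still uncovered. The final bound on the number of uncovered rows in a column is below 1, so every row is covered. ∎

Both bounds extend to the general integer columns treated in [14].

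**Observation 4.** Consider a unit cost master $\sum_qq\lambda_q=b$ without cardinality constraints. Suppose its columns are nonzero integer vectors $0\le q\le b$, include the unit vectors, and are closed under passing to smaller nonzero vectors. Allow all valid inequalities in the variables $\sum_{q\ge v}\lambda_q$, where $v$ has between 1 and $k$ positive components. Then Propositions 2 and 3 hold with $r=\max_q\sum_iq_i$.

To see this, split row $i$ into $b_i$ copies. This gives an instance of $(P)$ with the same optimum. Take its optimal pair $(g,\beta)$ from Observation 1, and let $\bar g(q)$ be the average of $g$ over the sets of copies with count vector $q$. Then $\bar g\le1$, and labelling the copies at random shows that $\sum_q\bar g(q)\lambda_q\ge\beta$ is valid.

Each monomial of $g$ contributes to $\bar g$ a function of at most $k$ components that vanishes at zero. By Möbius inversion, such a function is a linear combination of permitted indicators of $q\ge v$. So the inequality is permitted, and the bound for the original master is at least that for the split instance.

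## 4 The Graph Colouring Case

We now construct one graph that gives the lower bound in (1) for all $k\le r$ simultaneously. The first step combines random hypergraphs with large transversal number, as in Alon [2], with the deletion method of Erdős [7]. Set

$$d=64r^8,\qquad\kappa=(rd)^3,\qquad N=d\kappa,\qquad x=\ln r-2\ln\ln r-6.$$

**Proposition 4** *For all sufficiently large $r$ there are a set $M$ and subsets $F_1,\dots,F_N$ of size at most $r$ such that:*

*i) each row lies in exactly $d$ of the sets, and two rows lie together in at most one;*

*ii) if every two rows of a set $q$ lie together in some $F_j$, then $q$ is contained in one $F_j$;*

*iii) at least $x\kappa$ of the sets are needed to cover $M$.*

**Proof.** Take $r\kappa/2$ rows, and give each of them $d$ independent uniform labels from $\{1,\dots,N\}$. For a fixed set $J$ of $\lfloor x\kappa\rfloor$ labels, the number of rows with no label in $J$ is binomial, with mean at least

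$$\frac{r\kappa}2\Big(1-\frac xd\Big)^d\ge\frac{r\kappa}4e^{-x}\ge100\kappa\ln^2r.$$

By Chernoff's bound, it is below $50\kappa\ln^2r$ with probability at most $\exp(-12.5\kappa\ln^2r)$. There are at most $(ed)^{x\kappa}\le\exp(10\kappa\ln^2r)$ sets $J$. So with probability greater than $1/2$, every $J$ misses at least $50\kappa\ln^2r$ rows.

Now delete:

- every row with a repeated label;
- every pair of rows sharing two labels;
- every triple of rows whose three pairs share three distinct labels;
- every row with a label that occurs in at least $r$ other rows.

The expected numbers of rows deleted under the first three rules are at most $rd/2$, $(rd/2)^2$ and $(rd/2)^3$, which sum to at most $\kappa$. Under the last rule, Chernoff's bound gives an expectation of at most $(r\kappa/2)de^{-r/6}\le\kappa$. So with probability at least $1/2$, at most $4\kappa$ rows are deleted.

Fix an outcome with both properties, and let $F_j$ consist of the surviving rows with label $j$. The size bound, i) and iii) follow. For ii), let two rows of $q$ share the label $j$. A third row of $q$ without this label would, by i), share two distinct further labels with them, and the triple would have been deleted. ∎

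Join two rows by an edge when no $F_j$ contains both. By ii), the stable sets of this graph are exactly the subsets of the $F_j$. Its colouring master thus has columns of at most $r$ rows, and $z\ge x\kappa$.

To bound $z^k$ we need random colourings whose class sizes follow a prescribed profile. A theorem on auctions supplies them.

*Border's theorem* [5]. Let $t_1,\dots,t_d$ be independent with common distribution $\mu$, and let $s$ be measurable with values in $[0,1]$. Suppose that

$$d\int_As\,d\mu\le1-(1-\mu(A))^d\quad\text{for every measurable }A.$$

Then there is a randomized rule that sees $(t_1,\dots,t_d)$ and selects at most one index, such that for each $j$ the conditional probability of selecting $j$ given $t_j$ is $s(t_j)$.

**Proposition 5** *For this graph and every $1\le k\le r$, we have $z^k\le\kappa(\gamma_k+1/r)$. Consequently*
$$z\ge\frac{\ln r-2\ln\ln r-7}{\gamma_k}\,z^k.$$

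**Proof.** Let $g$, with coefficients $a_T$, be optimal in Observation 1. We symmetrize it in the manner of Minsky and Papert [12]. Let $F_j(s)$ be the random set that keeps each row of $F_j$ independently with probability $s$, and put

$$p(s)=\frac1N\sum_jE\,g(F_j(s))=\frac1N\sum_j\ \sum_{T\subseteq F_j,\ 1\le|T|\le k}a_Ts^{|T|}.$$

As $g\le1$ on $Q$ and $g(\emptyset)=0$, we have $p\in\mathcal P_k$.

Let $\sigma$ be any profile. By continuity there is an $a\in[0,1/d]$ such that $s(t)=\max\{\sigma(t),a\}$ has $\int_0^ds=1$. Then

$$\int_0^ts\le1-(1-t/d)^d\qquad(0\le t\le d).$$

On the initial interval where $\sigma>a$, this follows from $(1-t/d)^d\le e^{-t}$. On the remaining interval the left side is affine, the right side is concave, and the inequality holds at both ends.

Since $s$ is nonincreasing, Border's condition holds for the uniform distribution on $[0,d]$. The resulting rule selects an index almost surely, because $\int_0^ds=1$.

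Give each label $j$ an independent uniform value $t_j\in[0,d]$. Let every row apply the rule to its $d$ labels, with its own independent randomization. The rows that select $j$ form a set $q_j\subseteq F_j$, and the nonempty $q_j$ form a feasible partition.

By i), different rows of $F_j$ have no other label in common. Given $t_j$, they therefore select $j$ independently, and $q_j$ has the distribution of $F_j(s(t_j))$. Hence

$$z^k\le E\sum_jg(q_j)=\kappa\int_0^dp(s(t))\,dt.$$

Extend $s$ by zero beyond $d$. The functions $s$ and $\sigma$ both have integral 1. Since $\sigma(t)\le1/t$, they differ only where both are at most $1/d$. For $0\le v\le1/d$ we have $|p(v)-p'(0)v|\le\|p''\|v/(2d)$. It follows that

$$0\le\frac{z^k}\kappa\le\int_0^\infty p(\sigma(t))\,dt+\frac{\|p''\|}d\qquad\text{for every profile }\sigma.\tag{7}$$

Take first $\sigma=e^{-t}$. Observation 3 gives

$$0\le4k-I+8k^6I/d\le4k-I/2.$$

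Thus $I\le8k$ and $\|p''\|/d\le64k^7/d\le1/r$. Taking the infimum over $\sigma$ in (7) now gives $z^k/\kappa\le V(p)+1/r\le\gamma_k+1/r$.

Finally $z/z^k\ge x/(\gamma_k+1/r)\ge(x-1)/\gamma_k$. ∎

This completes the proof of (1). Statement (2) follows from Propositions 1, 3 and 5. Observation 2 translates the case $k=2$ into an answer for the cuts proposed in [14].

**Observation 5.** Over graphs with stability number at most $r$, the worst ratio of the chromatic number to the column generation bound is $(1+o(1))\ln r$. After adding all valid inequalities of the multicut polytope, it is $(\frac12+o(1))\ln r$.

## 5 Universal Cuts and General Costs

In Section 3 the cuts depend on $Q$, and all columns have the same cost. We show that neither feature can be dropped. Call the costs *monotone* if $0\le c_{q'}\le c_q$ whenever $q'\subseteq q$.

The lower bound below uses the fact that a random family of moderate size supports a $k$-wise independent distribution. Austrin and Håstad [4] prove much sharper results of this kind, and we include a proof of the crude form that we need.

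**Proposition 6** *Let $1\le k\le m$ and $n=m/k$.*

*i) For hereditary $Q$ and monotone costs, $z\le(\ln n+2)\bar z^k$.*

*ii) If $n$ is sufficiently large, there is a hereditary unit cost instance with $z\ge(\ln n-4\ln\ln n-1)\bar z^k$.*

*iii) If $n$ is sufficiently large, there is a hereditary instance with positive monotone costs and $z\ge(\ln n-4\ln\ln n-1)z^k$.*

**Proof.** i) Let $\lambda$ attain $\bar z^k$. Its values $y_T$, for $1\le|T|\le k$, are the expected values for some random partition of $M$. Let $|U|\le k$. By inclusion-exclusion, each nonempty $S\subseteq U$ is a part of the induced partition of $U$ with probability $\sum_{q:q\cap U=S}\lambda_q$. So these parts are columns, and by monotonicity their expected total cost is at most $\bar z^k$. An arbitrary set $U$ can therefore be covered at cost at most $\lceil|U|/k\rceil\bar z^k$.

Select each column independently with probability $1-n^{-\lambda_q}$. The expected cost is at most $\bar z^k\ln n$, and the expected number of uncovered rows is $k$. Covering these rows costs at most $2\bar z^k$ in expectation. Removing overlaps does not increase the cost.

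ii) Put $\kappa=\lceil\ln n\rceil$, $B=(en\kappa)^k$ and $N=\lceil36B^3\rceil$. Draw independent sets $F_1,\dots,F_N$, each containing every row independently with probability $1/\kappa$. Under this distribution the functions

$$\xi_T(F)=\prod_{i\in T}\frac{\kappa\,\mathbf 1_{i\in F}-1}{\sqrt{\kappa-1}},\qquad 0\le|T|\le k,$$

form an orthonormal basis of the polynomials of degree at most $k$. There are at most $(en)^k$ of them, so the vector $\xi(F)$ has squared Euclidean length at most $B$.

Let $G=\frac1N\sum_j\xi(F_j)\xi(F_j)^\top$. Its expected squared Frobenius distance from the identity is at most $B^2/N$. With probability at least $3/4$, the distance is therefore at most $1/(3\sqrt B)$. In that case $\alpha=G^{-1}e_\emptyset$ lies within $1/(2\sqrt B)$ of the unit vector $e_\emptyset$. The weights $w_j=\alpha^\top\xi(F_j)/N$ are then positive and satisfy $\sum_jw_j\xi(F_j)=e_\emptyset$. Hence

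$$\sum_{j:F_j\supseteq T}w_j=\kappa^{-|T|}\qquad(|T|\le k).$$

Let $Q$ consist of the nonempty subsets of the $F_j$, and give each nonempty $F_j$ the weight $\kappa w_j$. This solution costs at most $\kappa$ and has $y_T=\kappa^{1-|T|}$. These are the expected values for the partition obtained by assigning each row independently and uniformly to one of $\kappa$ classes. So $\bar z^k\le\kappa$.

Let $h=\lfloor(\kappa-1)(\ln n-4\ln\ln n)\rfloor$. For large $n$ we have $h\le\ln^2n$, $(1-1/\kappa)^h\ge(\ln^4n)/n$ and $\ln N\le4k\ln n$. The probability that some $h$ of the sets cover $M$ is at most

$$N^h\exp\big(-m(1-1/\kappa)^h\big)\le\exp(4k\ln^3n-k\ln^4n)<\tfrac12.$$

Some outcome thus has both $\bar z^k\le\kappa$ and $z\ge h+1\ge\kappa(\ln n-4\ln\ln n-1)$.

iii) In the same example, make every nonempty set a column, with cost equal to the least number of sets $F_j$ that cover it. The optimum is unchanged, and the fractional solution has the same cost. Every valid cut is now universal. ∎

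**Observation 6.** In the instance of ii), the fractional solution also satisfies every valid inequality $\sum_qf(q\cap U)\lambda_q\ge\beta$ with $|U|\le k$ and $f(\emptyset)=0$. This includes all subset-row inequalities on at most $k$ rows.

Indeed, every nonempty set $T$ of at most $k$ rows is a column, since $y_T>0$. Every partition of $U$ thus extends by singletons to a feasible partition, and the inequality is universal. The gain in (1) therefore requires cuts that have low order but involve many rows.

## 6 Further Remarks

The upper bounds show that strong cuts exist. They do not give an efficient way to find the set $U$, or to compute the right hand side of the cut. The lower bounds hold however much effort is spent on separation.

We have determined $\gamma_k$ exactly only for $k\le2$, and to within an additive constant in general. For $k=r^\alpha$ with fixed $0<\alpha<1/2$, our bounds place the asymptotic ratio between $1/(2\alpha)$ and $\lfloor1/(2\alpha)\rfloor+1$. We do not know whether it varies continuously with $\alpha$ or moves in integer steps.

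Finally, the upper bounds apply to bin packing and cutting stock, but our examples are not of that form. For those problems the relevant measure is the additive gap, and the present results do not determine how much of it cuts of bounded order can remove.
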